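\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbbm 1}
\newcommand{\DT}{D_{\rm Tr}}

\begin{document}

\title{Quantum Monge--Kantorovich problem for many copies\\ and distinguishability of density matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum Monge--Kantorovich problem is studied for many copies of the marginal states. We prove a multiplicative Kantorovich duality: for any positive operator $K$ and any number of marginals, the exponential rate of the largest expectation of $K^{\otimes n}$ over all couplings is given by a single-copy formula. For the SWAP operator the corresponding rate is the quantum Chernoff bound. In fact, the SWAP-fidelity always lies between one minus the trace distance and $\min_s\Tr\rho^s\sigma^{1-s}$. The duality yields an asymptotically tight Uhlmann theorem with several prescribed marginals, expressed through the $\alpha$-$z$ R\'enyi divergences. It also gives the exact exponent of the probability of beating the optimal transport cost, for any cost matrix. As an application, suppose that $k$ laboratories hold $n$ copies each of either $\rho$ or $\sigma$, with unknown correlations between the laboratories. We show that the optimal error exponent for telling the two cases apart is $-\log\min_s\Tr(\rho^{s/k}\sigma^{(1-s)/k})^k$.
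\end{abstract}

\maketitle

\emph{Introduction.}---Optimal transport serves two purposes in classical probability. It supplies distances between distributions, and it turns statistical questions into the construction of couplings. In the quantum version of the problem one optimizes the expectation of a cost matrix over all states with prescribed reduced density matrices \cite{GMP16,ZYYY22,Wu19}. Friedland, Eckstein, Cole and \.Zyczkowski \cite{FECZ22,CEFZ23} analyzed the cost given by the antisymmetric projector and introduced the associated SWAP-fidelity $F_S$. They obtained a distance for qubits. They also showed that $F_S$ is supermultiplicative, and suggested that this could be useful for mixed states of many qubits.

Later work has exposed the limits of this construction. The SWAP-fidelity is not monotone under quantum channels \cite{MH22}. The conjectured triangle inequality fails for qutrits \cite{Mi26}, and beyond qubits no fixed cost matrix makes the transport cost or its square root a distance \cite{GJY26}. A distance is recovered if only separable couplings are allowed \cite{Mi26b}. Moreover, no cost matrix reproduces the trace distance, even after a reparametrization \cite{ZYYY22}. One may therefore ask what an optimal quantum coupling measures.

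In this work we answer that question in the limit of many copies. We first show that $F_S$ decays at exactly the rate of the error probability in state discrimination. We then find the exponential rate of the many-copy problem for an arbitrary operator and any number of marginals. This is our main result, Theorem 3. From it we derive a multi-marginal Uhlmann theorem, the Chernoff bound for samples with unknown correlations, and a large deviation theorem for the transport cost. All Hilbert spaces are finite dimensional. The proofs are given in the Appendices.

\medskip
\emph{Classical couplings.}---For two distributions $p,q$, the largest probability of the event $X=Y$ over all couplings is $1-\frac12\|p-q\|_1$. This maximal coupling lemma identifies a transport problem with the least sum of the two error probabilities in testing $p$ against $q$. For $n$ independent samples both quantities decay with the Chernoff exponent.

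For a general cost one can ask for the largest probability, over couplings of $p^{\otimes n}$ and $q^{\otimes n}$, that the cost per sample is at most $r$. This is Strassen's form of the transport problem. Its exponent was found by Yu and Tan \cite{YT19,Yu19}, who for finite alphabets used the method of types. A single-copy quantum Strassen theorem is known \cite{ZYYY18}. The method of types does not carry over, because the cost matrix and the marginals need not have a common eigenbasis.

\medskip
\emph{Proximity of quantum states.}---We write $\|\cdot\|_q$ for the Schatten norms, with $\|\cdot\|=\|\cdot\|_\infty$ and $1/0=\infty$. All powers of a positive matrix are taken on its support, so $\rho^0$ is the support projector. The trace distance, root fidelity and Chernoff coefficient are
\begin{equation*}
\DT(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,\qquad
\sqrt F(\rho,\sigma)=\|\sqrt\sigma\sqrt\rho\|_1,\qquad
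Q(\rho,\sigma)=\min_{0\le s\le1}\Tr\rho^s\sigma^{1-s}.
\end{equation*}
The least sum of the two error probabilities in discriminating $\rho$ from $\sigma$ is $1-\DT$. The quantum Chernoff theorem \cite{ACM07,NS09} states that
\begin{equation}\label{chernoff}
\lim_{n\to\infty}\big[1-\DT(\rho^{\otimes n},\sigma^{\otimes n})\big]^{1/n}=Q(\rho,\sigma).
\end{equation}

\medskip
\emph{SWAP-fidelity.}---Let $\Gamma(\rho,\sigma)$ be the set of bipartite states with marginals $\rho$ and $\sigma$, and let $S$ exchange the two factors. The SWAP-fidelity and the transport cost of \cite{FECZ22} are
\begin{equation*}
F_S(\rho,\sigma)=\max_{\omega\in\Gamma(\rho,\sigma)}\Tr S\omega,\qquad T=\tfrac12(1-F_S).
\end{equation*}
Restricting $\omega$ to separable states defines $F_S^{\rm sep}$ \cite{BSF24,TP25}. The known bounds $F\le F_S\le\sqrt F$ \cite{ZYYY22,FECZ22} fix the many-copy exponent only up to a factor of two. The following quantum maximal coupling lemma determines it.

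\smallskip
{\bf Theorem 1}. {\sl For any two states in any dimension,
\begin{equation}\label{sandwich}
1-\DT(\rho,\sigma)\ \le\ F_S^{\rm sep}(\rho,\sigma)\ \le\ F_S(\rho,\sigma)\ \le\ Q(\rho,\sigma).
\end{equation}
Consequently,}
\begin{equation}\label{swaplimit}
\lim_{n\to\infty}F_S(\rho^{\otimes n},\sigma^{\otimes n})^{1/n}
=\lim_{n\to\infty}F_S^{\rm sep}(\rho^{\otimes n},\sigma^{\otimes n})^{1/n}=Q(\rho,\sigma).
\end{equation}

Thus supermultiplicativity lowers the decay exponent from $-\log F$ to exactly $-\log Q$. Since $Q$ is monotone under channels, the failure of monotonicity found in \cite{MH22} disappears after regularization. The inequality $1-\DT\le Q$ is due to Audenaert et al.\ \cite{ACM07}. Our proof of \eqref{sandwich} does not use it, and so derives it from a coupling.

For a separable coupling $\omega=\sum_m t_m\psi_m\otimes\phi_m$ with pure $\psi_m,\phi_m$, convexity gives $1-\Tr S\omega=\sum_m t_m\DT(\psi_m,\phi_m)^2\ge\DT(\rho,\sigma)^2$. Together with \eqref{sandwich}, this shows that $F_S^{\rm sep}$ equals $1-\DT$ up to a factor of two in every dimension.

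\medskip
\emph{Commuting states.}---For commuting states the link with hypothesis testing is exact already for a single copy. The problem was reduced in \cite{CEFZ23,Mi26} to a nonlinear optimization over classical couplings. It has a closed solution.

\smallskip
{\bf Proposition 2}. {\sl If $\rho$ and $\sigma$ commute, then, with $X_+$ denoting the positive part of $X$,}
\begin{equation}\label{commuting}
T(\rho,\sigma)=\frac14\int_1^\infty\max\big\{\Tr(\rho-\gamma\sigma)_+,\ \Tr(\sigma-\gamma\rho)_+\big\}\,\frac{d\gamma}{\gamma^{3/2}}.
\end{equation}

The two traces describe the Neyman--Pearson tests with threshold $\gamma$. Equation \eqref{commuting} contains the formula for diagonal qubits of \cite{FECZ22}.

\medskip
\emph{Transport of many copies.}---Let $\mathcal H=\mathcal H_1\otimes\dots\otimes\mathcal H_k$, and let $\bm\rho=(\rho_1,\dots,\rho_k)$ be a family of states on the factors. Denote by $\Gamma_n(\bm\rho)$ the set of states on $\mathcal H^{\otimes n}$ whose marginal on $\mathcal H_i^{\otimes n}$ is $\rho_i^{\otimes n}$ for each $i$. Such couplings may be entangled both across the parties and across the copies. For a second family $\bm\sigma$ and any operator $K$ on $\mathcal H$, put
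\begin{equation*}
V_n(K)=\max\big\{\|\sqrt{\omega'}\,K^{\otimes n}\sqrt\omega\|_1:\ \omega\in\Gamma_n(\bm\rho),\ \omega'\in\Gamma_n(\bm\sigma)\big\}.
\end{equation*}
Using two couplings lets us treat expectation values and fidelities together. We write $\Delta_k$ for the probability simplex in $\mathbb R^k$, and $\bm\rho^{\,a}=\rho_1^{a_1}\otimes\dots\otimes\rho_k^{a_k}$ for a vector $a$.

\smallskip
{\bf Theorem 3}. {\sl For any $K$, $\bm\rho$ and $\bm\sigma$,
\begin{equation}\label{main}
\lim_{n\to\infty}V_n(K)^{1/n}=\Lambda(K):=\min_{a,b\in\Delta_k}\ \inf_{\bm\tau,\bm\nu}\
\big\|\bm\nu^{-b/2}\bm\sigma^{\,b/2}\,K\,\bm\rho^{\,a/2}\bm\tau^{-a/2}\big\|,
\end{equation}
where $\bm\tau$ and $\bm\nu$ range over families of invertible states on $\mathcal H_1,\dots,\mathcal H_k$. Moreover, $V_n(K)\le\Lambda(K)^n$ for every $n$.}

\smallskip
For positive $K$ and $\bm\sigma=\bm\rho$ the result takes a more familiar form.

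\smallskip
{\bf Corollary 4}. {\sl Let $K\ge0$, let $\bm\sigma=\bm\rho$, and let the states $\rho_i$ be invertible. Then $V_n(K)=\max_{\omega\in\Gamma_n(\bm\rho)}\Tr K^{\otimes n}\omega$, and}
\begin{equation}\label{kantorovich}
\Lambda(K)=\min_{a\in\Delta_k}\ \inf\Big\{\prod_{i=1}^k\big\|\rho_i^{a_i/2}A_i\,\rho_i^{a_i/2}\big\|_{1/a_i}:\ A_i>0,\ K\le A_1\otimes\dots\otimes A_k\Big\}.
\end{equation}

The usual Kantorovich duality bounds $K$ by a sum of local potentials and adds their expectations. In \eqref{kantorovich} one bounds $K$ by a product of local potentials and multiplies their weighted norms, with H\"older conjugate exponents $1/a_i$. Invertibility is no restriction, since $K$ may be compressed to the supports.

\medskip
\emph{Fidelity with prescribed marginals.}---Uhlmann's theorem \cite{Uh76} gives the largest fidelity of two global states when their reductions to one subsystem are prescribed. Its extensions to other divergences \cite{MSR25,FFF25} also concern a single subsystem. Theorem 3 with $K=\one$ allows us to prescribe all of them. For $a,b\in[0,1]$ define
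\begin{equation*}
G_{a,b}(\rho,\sigma)=\big\|\sigma^{b/2}\rho^{a/2}\big\|_{2/(a+b)}.
\end{equation*}

{\bf Theorem 5}. {\sl For all $\omega\in\Gamma_1(\bm\rho)$ and $\omega'\in\Gamma_1(\bm\sigma)$,
\begin{equation}\label{uhlmann}
\sqrt F(\omega,\omega')\ \le\ \min_{a,b\in\Delta_k}\ \prod_{i=1}^kG_{a_i,b_i}(\rho_i,\sigma_i).
\end{equation}
The bound is asymptotically tight: the $n$th root of the largest root fidelity between $\Gamma_n(\bm\rho)$ and $\Gamma_n(\bm\sigma)$ never exceeds the right-hand side, and converges to it. If $\rho_i=\rho$ and $\sigma_i=\sigma$ for all $i$, the right-hand side equals $\Tr\big|\sigma^{1/(2k)}\rho^{1/(2k)}\big|^k$.}

\smallskip
For $k=1$ the last expression is the root fidelity, and for $k=2$ it is $\Tr\sqrt\rho\sqrt\sigma$. This is a quantitative form of the no-broadcasting theorem \cite{BCFJS96}. Indeed, a channel broadcasting both states would force $\|\sqrt\sigma\sqrt\rho\|_1\le\Tr\sqrt\sigma\sqrt\rho$. Then $\sqrt\sigma\sqrt\rho\ge0$, so the states commute.

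The quantities $G_{a,b}$ are the $\alpha$-$z$ R\'enyi divergences \cite{JOPP12,AD15} in other coordinates:
\begin{equation*}
G_{a,b}(\rho,\sigma)^2=e^{-b\,D_{\alpha,z}(\rho\|\sigma)},\qquad a=\frac\alpha z,\quad b=\frac{1-\alpha}z .
\end{equation*}
The square $0<a,b\le1$ corresponds to $0<\alpha<1$ and $z\ge\max\{\alpha,1-\alpha\}$. For such $\alpha$ this is exactly the range in which data processing holds \cite{Zh20}. An operational meaning for this two-parameter range was found in \cite{VTH25} for flat states and their weighted direct sums. Theorem 5 gives one for arbitrary states. Every interior point of the square is a minimizer in \eqref{uhlmann} for a suitable classical second subsystem, as shown in Appendix B.

\medskip
\emph{Applications.}---Suppose that laboratory $i$, for $i=1,\dots,k$, holds $\rho_i^{\otimes n}$ under one hypothesis and $\sigma_i^{\otimes n}$ under the other. Nothing is known about the correlations between laboratories. They pool their systems and perform a joint measurement. The least worst-case sum of the error probabilities is
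\begin{equation*}
p_n=\min_{0\le E\le\one}\ \max_{\omega\in\Gamma_n(\bm\rho),\ \omega'\in\Gamma_n(\bm\sigma)}\big[\Tr\omega(\one-E)+\Tr\omega'E\big].
\end{equation*}
General results on composite hypotheses express the exponent of such a problem as a regularized quantity \cite{FH25}. Theorem 1 relates the present one to a transport problem with $2k$ marginals, and the regularization can then be removed.

\smallskip
{\bf Theorem 6}. {\sl We have $p_n\le\mu^n$ for every $n$, and $\lim_{n\to\infty}p_n^{1/n}=\mu$, where
\begin{equation}\label{testing}
\mu=\min\Big\{\prod_{i=1}^kG_{a_i,b_i}(\rho_i,\sigma_i)^2:\ a_i,b_i\ge0,\ \sum_{i=1}^k(a_i+b_i)=1\Big\}.
\end{equation}
If $\rho_i=\rho$ and $\sigma_i=\sigma$ for all $i$, then}
\begin{equation}\label{trotter}
\mu=\min_{0\le s\le1}\Tr\big(\rho^{s/k}\sigma^{(1-s)/k}\big)^k .
\end{equation}

For $k=1$ this is the quantum Chernoff bound. In general the exponent in \eqref{trotter} is $\sup_{0<\alpha<1}(1-\alpha)D_{\alpha,k}(\rho\|\sigma)$, so the parameter $z$ counts the laboratories.

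If $\rho_i$ commutes with $\sigma_i$ for each $i$, then \eqref{testing} reduces to $\min_iQ(\rho_i,\sigma_i)$. Pooling classical data with unknown correlations therefore gives no better exponent than the best laboratory has alone. Quantum data behave differently, since
\begin{equation*}
\Tr\rho^s\sigma^{1-s}-\Tr\big(\rho^{s/2}\sigma^{(1-s)/2}\big)^2=\tfrac12\big\|[\rho^{s/2},\sigma^{(1-s)/2}]\big\|_2^2 .
\end{equation*}
For invertible noncommuting states the minimum defining $Q$ is attained at some $0<s<1$, so a second laboratory strictly improves the exponent. As $k\to\infty$, the Lie--Trotter formula shows that for invertible states $\mu$ tends to $\min_s\Tr e^{s\log\rho+(1-s)\log\sigma}$.

Our second application is the quantum Strassen problem. Let $C$ be any Hermitian cost matrix on $\mathcal H$, with least eigenvalue $c_0$, and let $T_C=\min_{\omega\in\Gamma_1(\bm\rho)}\Tr C\omega$. Let $C_n$ be the sum of the costs of the $n$ copies, and write $\{C_n\le nr\}$ for its spectral projector. The largest probability of observing a cost of at most $r$ per copy is
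\begin{equation*}
P_n(r)=\max_{\omega\in\Gamma_n(\bm\rho)}\Tr\omega\,\{C_n\le nr\}.
\end{equation*}

{\bf Theorem 7}. {\sl Let the states $\rho_i$ be invertible and let $r>c_0$. Then, with $\Lambda$ given by \eqref{kantorovich},
\begin{equation}\label{ldp}
-\lim_{n\to\infty}\frac1n\log P_n(r)=\max_{\theta\ge0}\big[-\theta r-\log\Lambda(e^{-\theta C})\big].
\end{equation}
This exponent is positive if and only if $r<T_C$.}

\smallskip
Hence every quantum transport cost is a sharp threshold, whether or not it generates a distance. For the antisymmetric projector, $C_n$ counts the failures among $n$ SWAP tests. Under any coupling, a failure fraction of at most $r<T(\rho,\sigma)$ is exponentially unlikely.

\medskip
\emph{Outlook and conclusions.}---We obtained a single-copy formula for the exponential rate of the many-copy quantum transport problem. The SWAP cost leads to the Chernoff bound, and the fidelity between sets of couplings leads to the $\alpha$-$z$ divergences. The classical correspondence between couplings and hypothesis testing thus holds in quantum theory at the level of exponents.

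We have not determined the subexponential factors in \eqref{swaplimit} and \eqref{main}. Nor have we found the rate at which $P_n(r)$ tends to one for $r>T_C$, which is known classically \cite{Yu19}. Both questions remain for future work.

\appendix

\section{Multiplicative Kantorovich duality}

In this section we prove Theorem 3 and Corollary 4. Put $N_i=\dim\mathcal H_i$ and $N=\dim\mathcal H$. For a positive operator $\omega$ on a $k$-partite space, $\omega_i$ denotes its $i$th marginal. We use three elementary facts.

(a) A coupling $\omega\in\Gamma_1(\bm\rho)$ is supported on the tensor product of the supports, that is, $\bm\rho^{\,0}\omega=\omega$.

(b) The number $\|Y^\dagger KX\|_1$ depends only on $XX^\dagger$ and $YY^\dagger$, and is nondecreasing in both. Indeed, $XX^\dagger\le X'X'^\dagger$ implies $X=X'U$ with $\|U\|\le1$.

(c) If $\omega\ge0$ and $\omega_i\le\rho_i$ for all $i$, then $\omega$ is dominated by a coupling. If $t=\Tr\omega$ equals $1$, it is one already. Otherwise add $(1-t)^{1-k}\bigotimes_i(\rho_i-\omega_i)$.

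The upper bound rests on a noncommutative H\"older inequality. The weighted norms and the interpolation method are standard; see \cite{Be13,DB14}.

\medskip
{\bf Lemma A1}. {\sl For $\omega\in\Gamma_1(\bm\rho)$, $a\in\Delta_k$ and invertible states $\tau_i$, we have $\|\bm\tau^{\,a/2}\bm\rho^{-a/2}\sqrt\omega\|_2\le1$.}

\begin{proof}
The function $\Phi(\zeta)=\bm\tau^{\,\zeta/2}\bm\rho^{-\zeta/2}\sqrt\omega$ is entire on $\mathbb C^k$, and is bounded when ${\rm Re}\,\zeta$ is bounded. Let $\mathcal X$ be the set of $x\in\mathbb R^k$ such that $\|\Phi(x+{\rm i}y)\|_2\le1$ for all $y\in\mathbb R^k$. Hadamard's three-lines theorem, applied to $w\mapsto\Phi((1-w)x+wx'+{\rm i}y)$, shows that $\mathcal X$ is convex.

Suppose that ${\rm Re}\,\zeta$ is the $i$th vertex of $\Delta_k$. Then the factors $\tau_j^{\zeta_j/2}\rho_j^{-\zeta_j/2}$ with $j\ne i$ are contractions. Since $\omega_i=\rho_i$,
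\begin{equation*}
\|\Phi(\zeta)\|_2^2\le\Tr\big(\tau_i^{\zeta_i/2}\rho_i^{-\zeta_i/2}\,\rho_i\,\rho_i^{-\bar\zeta_i/2}\tau_i^{\bar\zeta_i/2}\big)=\Tr\tau_i\rho_i^0\le1 .
\end{equation*}
So $\mathcal X$ contains the vertices of $\Delta_k$, and hence all of $\Delta_k$.
\end{proof}

For given $a,b\in\Delta_k$, denote the operator in \eqref{main} by
\begin{equation*}
M=M(\bm\tau,\bm\nu)=\bm\nu^{-b/2}\bm\sigma^{\,b/2}K\bm\rho^{\,a/2}\bm\tau^{-a/2}.
\end{equation*}
By (a),
\begin{equation*}
\sqrt{\omega'}K\sqrt\omega=\big(\bm\nu^{\,b/2}\bm\sigma^{-b/2}\sqrt{\omega'}\big)^\dagger\,M\,\big(\bm\tau^{\,a/2}\bm\rho^{-a/2}\sqrt\omega\big).
\end{equation*}
H\"older's inequality and Lemma A1 give $V_1(K)\le\|M\|$. The same bound for $n$ copies, with the states $\tau_i^{\otimes n}$ and $\nu_i^{\otimes n}$, reads
\begin{equation}\label{upper}
V_n(K)\le\|M(\bm\tau,\bm\nu)\|^n\qquad\text{for all }n,a,b,\bm\tau,\bm\nu .
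\end{equation}

We now show that \eqref{upper} is asymptotically tight. If $\bm\sigma^0K\bm\rho^0=0$, both sides of \eqref{main} vanish, so assume otherwise. Then $M\ne0$ always, and product couplings show that $V_n(K)>0$. The next lemma selects the weights $a$ and $b$.

\medskip
{\bf Lemma A2}. {\sl The limit $\lambda=\lim_nV_n(K)^{1/n}$ exists, and there are $a,b\in\Delta_k$ with the following property. If $n\ge1$ and operators $X,Y$ on $\mathcal H^{\otimes n}$ satisfy $(XX^\dagger)_i\le\alpha_i\rho_i^{\otimes n}$ and $(YY^\dagger)_i\le\beta_i\sigma_i^{\otimes n}$ for all $i$, with $\alpha_i,\beta_i>0$, then}
\begin{equation}\label{support}
\|Y^\dagger K^{\otimes n}X\|_1\le\lambda^n\prod_i\alpha_i^{a_i/2}\beta_i^{b_i/2}.
\end{equation}

\begin{proof}
For $x=(u,w)\in\mathbb R^k\times\mathbb R^k$, let $W_n(x)$ be the maximum of $\|Y^\dagger K^{\otimes n}X\|_1$ subject to
\begin{equation*}
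(XX^\dagger)_i\le e^{2nu_i}\rho_i^{\otimes n},\qquad (YY^\dagger)_i\le e^{2nw_i}\sigma_i^{\otimes n},\qquad i=1,\dots,k.
\end{equation*}
By (b) and (c), $W_n(0)=V_n(K)$, and this number lies in $(0,\|K\|^n]$. Furthermore:

(i) $W_n$ is nondecreasing in each coordinate.

(ii) Adding a real number $c$ to all the $u_i$, or to all the $w_i$, multiplies $W_n$ by $e^{nc}$.

(iii) $W_{n+m}\big(\frac{nx+mx'}{n+m}\big)\ge W_n(x)W_m(x')$, as one sees by tensoring optimizers.

By (iii) with $x'=x$ and Fekete's lemma,
\begin{equation*}
v(x):=\lim_n\tfrac1n\log W_n(x)=\sup_n\tfrac1n\log W_n(x)
\end{equation*}
exists. By (i) and (ii) it is finite, and $|v(x)-v(x')|\le2\max_j|x_j-x'_j|$. By (iii) with $m=n$ it is midpoint concave, and hence concave. Let $(a,b)$ be a supergradient of $v$ at $0$, so that
\begin{equation*}
v(u,w)\le v(0)+a\cdot u+b\cdot w\qquad\text{for all }u,w.
\end{equation*}
Property (i) gives $a_i,b_i\ge0$. Property (ii), with $c$ of either sign, gives $\sum_ia_i=\sum_ib_i=1$. Finally, $\lambda=e^{v(0)}$ and $W_n(x)\le e^{nv(x)}$. Choosing $e^{2nu_i}=\alpha_i$ and $e^{2nw_i}=\beta_i$ yields \eqref{support}.
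\end{proof}

From now on $M$ is formed with these weights. The next step uses the familiar fact that a tensor power has only polynomially many distinct eigenvalues; compare \cite{Ha02}.

\medskip
{\bf Lemma A3}. {\sl Let $\bm\tau,\bm\nu$ be families of invertible states. If $\xi,\eta\ge0$ on $\mathcal H$ satisfy $\xi_i\le\tau_i$ and $\eta_i\le\nu_i$ for all $i$, then $\|\sqrt\eta\,M(\bm\tau,\bm\nu)\sqrt\xi\|_1\le\lambda$.}

\begin{proof}
Put $X=\bm\rho^{\,a/2}\bm\tau^{-a/2}\sqrt\xi$ and $Y=\bm\sigma^{\,b/2}\bm\nu^{-b/2}\sqrt\eta$, so that $\sqrt\eta M\sqrt\xi=Y^\dagger KX$. Write $\rho_i^{\otimes n}=\sum_r rP_{i,r}$ and $\tau_i^{\otimes n}=\sum_t t\,\Pi_{i,t}$, summing over distinct positive eigenvalues. Each sum has at most $(n+1)^{N_i}$ terms. For tuples of eigenvalues $r=(r_i)$ and $t=(t_i)$ we then have
\begin{equation*}
X^{\otimes n}=\sum_{r,t}\ \prod_i\Big(\frac{r_i}{t_i}\Big)^{a_i/2}X_{r,t},\qquad
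X_{r,t}=\Big(\bigotimes_iP_{i,r_i}\Pi_{i,t_i}\Big)\sqrt\xi^{\,\otimes n}.
\end{equation*}
Contractions applied to the factors $j\ne i$ can only decrease the $i$th marginal of a positive operator. Since $\xi_i^{\otimes n}\le\tau_i^{\otimes n}$,
\begin{equation*}
(X_{r,t}X_{r,t}^\dagger)_i\le P_{i,r_i}\Pi_{i,t_i}\,\tau_i^{\otimes n}\,\Pi_{i,t_i}P_{i,r_i}\le t_iP_{i,r_i}\le\frac{t_i}{r_i}\,\rho_i^{\otimes n}.
\end{equation*}
Expand $Y^{\otimes n}$ in the same way, and apply \eqref{support} to each pair of terms. The factors $(t_i/r_i)^{a_i/2}$ from \eqref{support} cancel the coefficients in the expansion of $X^{\otimes n}$, and likewise for $Y^{\otimes n}$. Each pair therefore contributes at most $\lambda^n$, and
\begin{equation*}
\|Y^\dagger KX\|_1^n=\|(Y^{\otimes n})^\dagger K^{\otimes n}X^{\otimes n}\|_1\le(n+1)^{4\sum_iN_i}\lambda^n .
\end{equation*}
Take the $n$th root and let $n\to\infty$.
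\end{proof}

\begin{proof}[Proof of Theorem 3]
Fix $0<\varepsilon<1$ and an integer $p\ge1$. Let $\mathcal C$ be the compact convex set of pairs $(\bm\tau,\bm\nu)$ of families of states with $\tau_i,\nu_i\ge\varepsilon\one/N_i$. For such a pair put
\begin{equation*}
\xi=\frac{(M^\dagger M)^p}{\Tr(M^\dagger M)^p},\qquad \eta=\frac{(MM^\dagger)^p}{\Tr(MM^\dagger)^p}.
\end{equation*}
The map that replaces each $\tau_i$ by $(1-\varepsilon)\xi_i+\varepsilon\one/N_i$, and each $\nu_i$ by $(1-\varepsilon)\eta_i+\varepsilon\one/N_i$, is a continuous self-map of $\mathcal C$. By Brouwer's theorem it has a fixed point. At that point Lemma A3 applies to $(1-\varepsilon)\xi$ and $(1-\varepsilon)\eta$. If $s_1,\dots,s_N$ are the singular values of $M$, we obtain
\begin{equation*}
\frac\lambda{1-\varepsilon}\ \ge\ \|\sqrt\eta M\sqrt\xi\|_1=\frac{\sum_js_j^{2p+1}}{\sum_js_j^{2p}}
\ \ge\ \Big(\frac1N\sum_js_j^{2p}\Big)^{1/(2p)}\ \ge\ N^{-1/(2p)}\|M\|,
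\end{equation*}
where the second inequality is the power mean inequality. Letting $\varepsilon\to0$ and $p\to\infty$ gives $\inf_{\bm\tau,\bm\nu}\|M\|\le\lambda$ for the weights of Lemma A2. By \eqref{upper}, the reverse inequality holds for all weights. Hence the minimum in \eqref{main} is attained and equals $\lambda$, and \eqref{upper} gives $V_n(K)\le\lambda^n$.
\end{proof}

\begin{proof}[Proof of Corollary 4]
We may assume $K\ne0$. By the Cauchy--Schwarz inequality,
$\|\sqrt{\omega'}K^{\otimes n}\sqrt\omega\|_1^2\le(\Tr K^{\otimes n}\omega)(\Tr K^{\otimes n}\omega')$,
with equality for $\omega'=\omega$. This proves the first assertion.

In Lemma A2 we now have $v(u,w)=v(w,u)$. Averaging the supergradients $(a,b)$ and $(b,a)$, we may take $b=a$. If also $\bm\nu=\bm\tau$, then $M$ is Hermitian and $\eta=\xi$. So Brouwer's theorem can be applied on the diagonal of $\mathcal C$, and
\begin{equation*}
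\Lambda(K)=\min_{a\in\Delta_k}\inf_{\bm\tau}\|M\|,\qquad M=\bm\tau^{-a/2}\bm\rho^{\,a/2}K\bm\rho^{\,a/2}\bm\tau^{-a/2}.
\end{equation*}
Given $\bm\tau$, put $A_i=\rho_i^{-a_i/2}\tau_i^{a_i}\rho_i^{-a_i/2}$. Then $K\le\|M\|\bigotimes_iA_i$, and each norm in \eqref{kantorovich} equals $1$. Conversely, suppose $K\le\bigotimes_iA_i$, and put $B_i=\rho_i^{a_i/2}A_i\rho_i^{a_i/2}$. Take $\tau_i$ proportional to $B_i^{1/a_i}$ if $a_i>0$, and arbitrary if $a_i=0$. Then $B_i\le\|B_i\|_{1/a_i}\tau_i^{a_i}$, so $\|M\|\le\prod_i\|B_i\|_{1/a_i}$. The two infima therefore agree for each $a$.
\end{proof}

\section{Fidelity between two sets of couplings}

In this section we prove Theorem 5.

\medskip
{\bf Lemma B1}. {\sl For a square matrix $L$ and $a,b\in[0,1]$, the infimum of $\|\nu^{-b/2}L\tau^{-a/2}\|$ over invertible states $\tau,\nu$ equals $\|L\|_q$, where $q=2/(a+b)$.}

\begin{proof}
The case $a=b=0$ is trivial. Otherwise, since $\|\tau^{a/2}\|_{2/a}=\|\nu^{b/2}\|_{2/b}=1$, H\"older's inequality gives $\|L\|_q\le\|\nu^{-b/2}L\tau^{-a/2}\|$. For the converse take
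\begin{equation*}
\tau=c^{-1}(L^\dagger L+\varepsilon\one)^{q/2},\qquad \nu=c^{-1}(LL^\dagger+\varepsilon\one)^{q/2},\qquad c=\Tr(L^\dagger L+\varepsilon\one)^{q/2}.
\end{equation*}
Then $\nu^{-b/2}L\tau^{-a/2}=c^{1/q}L(L^\dagger L+\varepsilon\one)^{-1/2}$. Its norm is at most $c^{1/q}$, which tends to $\|L\|_q$ as $\varepsilon\to0$.
\end{proof}

{\bf Lemma B2}. {\sl The function $(a,b)\mapsto G_{a,b}(\rho,\sigma)$ on $[0,1]^2$ is continuous, nonincreasing in each variable, and logarithmically convex. Also $G_{a,b}(\rho,\sigma)=G_{b,a}(\sigma,\rho)$.}

\begin{proof}
Continuity and symmetry are clear. Monotonicity follows from H\"older's inequality and $\|\rho^{c/2}\|_{2/c}=\|\sigma^{c/2}\|_{2/c}=1$.

For convexity we use the interpolation theorem for Schatten norms \cite{Be13}. It concerns a bounded continuous matrix function $X$ on the strip $0\le{\rm Re}\,w\le1$, holomorphic inside. If $q_0,q_1\in[1,\infty]$, $0<\theta<1$ and $1/q=(1-\theta)/q_0+\theta/q_1$, then
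\begin{equation*}
\|X(\theta)\|_q\le\sup_y\|X({\rm i}y)\|_{q_0}^{1-\theta}\ \sup_y\|X(1+{\rm i}y)\|_{q_1}^{\theta}.
\end{equation*}
Apply it to $X(w)=\sigma^{[(1-w)b_0+wb_1]/2}\rho^{[(1-w)a_0+wa_1]/2}$ with $q_j=2/(a_j+b_j)$. Imaginary powers are contractions, so the norms on the two boundary lines are at most $G_{a_0,b_0}$ and $G_{a_1,b_1}$.
\end{proof}

\begin{proof}[Proof of Theorem 5]
The number $V_n(\one)$ is the largest root fidelity between $\Gamma_n(\bm\rho)$ and $\Gamma_n(\bm\sigma)$. For $K=\one$ the operator in \eqref{main} is a tensor product, so its norm factorizes. By Lemma B1, $\Lambda(\one)$ is the right-hand side of \eqref{uhlmann}. Theorem 3 gives the inequality and its asymptotic tightness. If all the pairs coincide, Lemma B2 shows that $a_i=b_i=1/k$ is optimal, and $G_{1/k,1/k}^k=\Tr|\sigma^{1/(2k)}\rho^{1/(2k)}|^k$.
\end{proof}

We now show that every $(a_0,b_0)\in(0,1)^2$ occurs as a minimizer. Let $\rho_1,\sigma_1$ be any nonorthogonal states. By Lemma B2, $\log G_{a,b}(\rho_1,\sigma_1)$ has a subgradient $(-x,-y)$ at $(a_0,b_0)$, with $x,y\ge0$. Take $k=2$ and
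\begin{equation*}
\rho_2=\diag(e^{-2x},1-e^{-2x},0),\qquad \sigma_2=\diag(e^{-2y},0,1-e^{-2y}).
\end{equation*}
For the weights $(a,1-a)$ and $(b,1-b)$, the logarithm of the product in \eqref{uhlmann} is
$\log G_{a,b}(\rho_1,\sigma_1)-(1-a)x-(1-b)y$. It is minimal at $(a_0,b_0)$.

\section{Bounds for the SWAP-fidelity}

In this section we prove Theorem 1. If $\chi\in\Gamma(\rho,\sigma)$, then $S\chi S\in\Gamma(\sigma,\rho)$. Apply \eqref{uhlmann} to this pair with $a=(s,1-s)$ and $b=(1-s,s)$. Both factors equal $(\Tr\rho^s\sigma^{1-s})^{1/2}$, so
\begin{equation}\label{swapupper}
\Tr S\chi\le\|\sqrt\chi\,S\sqrt\chi\|_1=\sqrt F(\chi,S\chi S)\le Q(\rho,\sigma).
\end{equation}
This is the upper bound in \eqref{sandwich}. For the lower bound we split the two states into rank-one pieces without losing any trace distance.

\medskip
{\bf Lemma C1}. {\sl There are finite decompositions $\rho=\sum_m\rho_m$ and $\sigma=\sum_m\sigma_m$ into positive operators of rank at most one, such that $\sum_m\|\rho_m-\sigma_m\|_1=\|\rho-\sigma\|_1$.}

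\begin{proof}
Put $Z=\sigma+(\rho-\sigma)_+$. Then $Z\ge\rho$, $Z\ge\sigma$, and $\Tr(2Z-\rho-\sigma)=\|\rho-\sigma\|_1$. We work on the support of $Z$. The operators $E=Z^{-1/2}\rho Z^{-1/2}$ and $E'=Z^{-1/2}\sigma Z^{-1/2}$ lie between $0$ and $\one$. The formula $E=\int_0^1\{E>t\}\,dt$, and its analogue for $E'$, express $(E,E')$ as a finite convex combination of pairs of projectors.

By Jordan's lemma \cite{Jo1875}, any two projectors are simultaneously block diagonal, with each of them of rank at most one in every block. We thus obtain weights $w_m>0$ and projectors $P_m,P'_m\le R_m$, with $P_m$ and $P'_m$ of rank at most one, such that
\begin{equation*}
\sum_mw_mP_m=E,\qquad \sum_mw_mP'_m=E',\qquad \sum_mw_mR_m=\one .
\end{equation*}
Let $\rho_m,\sigma_m,Z_m$ be the images of $P_m,P'_m,R_m$ under $X\mapsto w_mZ^{1/2}XZ^{1/2}$. They sum to $\rho,\sigma,Z$, respectively. The operator $\rho_m-\sigma_m$ is the difference of the positive operators $Z_m-\sigma_m$ and $Z_m-\rho_m$. Hence
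\begin{equation*}
\sum_m\|\rho_m-\sigma_m\|_1\le\sum_m\Tr(2Z_m-\rho_m-\sigma_m)=\|\rho-\sigma\|_1 .
\end{equation*}
The reverse inequality is the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem 1]
In Lemma C1 write $\rho_m=p_m\psi_m$ and $\sigma_m=q_m\phi_m$, where $p_m,q_m\ge0$ and $\psi_m,\phi_m$ are rank-one projectors. Put $t_m=\min\{p_m,q_m\}$. Pair $\rho_m-\sigma_m$ with the unitary $2\psi_m-\one$ if $p_m\ge q_m$, and with $\one-2\phi_m$ otherwise. In both cases
\begin{equation*}
\|\rho_m-\sigma_m\|_1\ge p_m+q_m-2t_m\Tr\psi_m\phi_m .
\end{equation*}
Summing over $m$ gives $\sum_mt_m\Tr\psi_m\phi_m\ge1-\DT(\rho,\sigma)$.

The remainders $\rho'=\rho-\sum_mt_m\psi_m$ and $\sigma'=\sigma-\sum_mt_m\phi_m$ are positive and have the same trace $t'$. Therefore
\begin{equation*}
\omega=\sum_mt_m\,\psi_m\otimes\phi_m+\frac{\rho'\otimes\sigma'}{t'}
\end{equation*}
is a separable coupling, where the last term is omitted if $t'=0$. Since $\Tr S(A\otimes B)=\Tr AB$, and $\Tr\rho'\sigma'\ge0$, we get $\Tr S\omega\ge1-\DT(\rho,\sigma)$. This proves \eqref{sandwich}.

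Finally, apply \eqref{sandwich} to $\rho^{\otimes n}$ and $\sigma^{\otimes n}$. Equation \eqref{chernoff} and the identity $Q(\rho^{\otimes n},\sigma^{\otimes n})=Q(\rho,\sigma)^n$ give \eqref{swaplimit}.
\end{proof}

\section{Hypothesis testing with unknown correlations}

\begin{proof}[Proof of Theorem 6]
By the minimax theorem,
\begin{equation}\label{minimax}
p_n=\max\big\{1-\DT(\omega,\omega'):\ \omega\in\Gamma_n(\bm\rho),\ \omega'\in\Gamma_n(\bm\sigma)\big\}.
\end{equation}
Discarding one copy in every laboratory shows that $p_{n+1}\le p_n$.

Consider the two concatenated families $(\bm\rho,\bm\sigma)$ and $(\bm\sigma,\bm\rho)$, each with $2k$ members. Let $U_n$ be the largest root fidelity between $\Gamma_n(\bm\rho,\bm\sigma)$ and $\Gamma_n(\bm\sigma,\bm\rho)$. Their elements act on $\mathcal H^{\otimes n}\otimes\mathcal H^{\otimes n}$, and $S$ now exchanges these two halves. For weights $(a,a'),(b,b')\in\Delta_{2k}$, Lemma B2 shows that the product in \eqref{uhlmann} satisfies
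\begin{equation*}
\prod_iG_{a_i,b_i}(\rho_i,\sigma_i)\,G_{b'_i,a'_i}(\rho_i,\sigma_i)\ \ge\ \prod_iG_{(a_i+b'_i)/2,\,(b_i+a'_i)/2}(\rho_i,\sigma_i)^2 .
\end{equation*}
The weights on the right have total sum $1$, so the right-hand side is at least $\mu$. The value $\mu$ is attained by taking a minimizer $(a,b)$ of \eqref{testing} with $a'=b$ and $b'=a$. Theorem 5 therefore gives
\begin{equation}\label{Un}
U_n\le\mu^n,\qquad \lim_nU_n^{1/n}=\mu .
\end{equation}

For the upper bound, take $\omega,\omega'$ as in \eqref{minimax}. Theorem 1 supplies $\chi\in\Gamma(\omega,\omega')\subset\Gamma_n(\bm\rho,\bm\sigma)$ with $1-\DT(\omega,\omega')\le\Tr S\chi$. By \eqref{swapupper}, this is at most $\sqrt F(\chi,S\chi S)\le U_n$. Hence $p_n\le\mu^n$.

For the lower bound, fix $n$, let $\chi,\chi'$ attain $U_n$, and put $\bar\chi=\frac12(\chi+S\chi'S)$. Its marginals on the two halves are states $\omega\in\Gamma_n(\bm\rho)$ and $\omega'\in\Gamma_n(\bm\sigma)$. Since $\bar\chi\ge\chi/2$ and $S\bar\chi S\ge\chi'/2$, inequality \eqref{swapupper} and fact (b) of Appendix A give
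\begin{equation*}
Q(\omega,\omega')\ge\sqrt F(\bar\chi,S\bar\chi S)\ge U_n/2 .
\end{equation*}
For any $\ell$, put $m=\lceil\ell/n\rceil$. Then $p_\ell\ge p_{nm}\ge1-\DT(\omega^{\otimes m},\omega'^{\otimes m})$. By \eqref{chernoff}, $\liminf_\ell p_\ell^{1/\ell}\ge(U_n/2)^{1/n}$. Now let $n\to\infty$ and use \eqref{Un}.

Suppose finally that all the pairs coincide, and put $s=\sum_ia_i$. By Lemma B2 the product in \eqref{testing} is at least
\begin{equation*}
G_{s/k,(1-s)/k}(\rho,\sigma)^{2k}=\Tr\big(\rho^{s/k}\sigma^{(1-s)/k}\big)^k,
\end{equation*}
with equality for $a_i=s/k$ and $b_i=(1-s)/k$. This proves \eqref{trotter}.
\end{proof}

\section{Large deviations of the transport cost}

\begin{proof}[Proof of Theorem 7]
Product couplings show that $P_n(x)>0$ for $x\ge c_0$. We also have
\begin{equation*}
\{C_n\le nx\}\otimes\{C_m\le mx'\}\le\{C_{n+m}\le nx+mx'\}.
\end{equation*}
It follows that $h(x):=\lim_n\frac1n\log P_n(x)=\sup_n\frac1n\log P_n(x)$ exists and is finite on $[c_0,\infty)$. It also follows that $h$ satisfies the concavity inequality for rational weights. Being nondecreasing, $h$ is concave.

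For every $\theta\ge0$ we have $\{C_n\le nr\}\le e^{n\theta r}(e^{-\theta C})^{\otimes n}$. Corollary 4 then gives
\begin{equation}\label{markov}
h(r)\le\theta r+\log\Lambda(e^{-\theta C}).
\end{equation}
Since $r>c_0$, the function $h$ has a supergradient $\theta\ge0$ at $r$. The operator $C_n$ has at most $(n+1)^N$ distinct eigenvalues $nx$. For this $\theta$, summing over them gives
\begin{equation*}
V_n(e^{-\theta C})\le\sum_xe^{-n\theta x}P_n(x)\le\sum_xe^{n[h(x)-\theta x]}\le(n+1)^Ne^{n[h(r)-\theta r]}.
\end{equation*}
By Theorem 3, equality holds in \eqref{markov} for this $\theta$. This proves \eqref{ldp}.

Jensen's inequality gives $\Lambda(e^{-\theta C})\ge V_1(e^{-\theta C})\ge e^{-\theta T_C}$. So the exponent vanishes for $r\ge T_C$.

Now let $r<T_C$. By semidefinite duality there are Hermitian $B_i$ on $\mathcal H_i$ with $\sum_i\Tr\rho_iB_i>r$, whose sum $B$, regarded as an operator on $\mathcal H$, satisfies $B\le C$. As $\theta\downarrow0$,
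\begin{equation*}
e^{\theta B/2}e^{-\theta C}e^{\theta B/2}=\one-\theta(C-B)+O(\theta^2),
\qquad\text{so}\qquad
e^{-\theta C}\le\big(1+O(\theta^2)\big)\bigotimes_ie^{-\theta B_i}.
\end{equation*}
Use this bound in \eqref{kantorovich} with $a_i=1/k$. The $i$th norm is
\begin{equation*}
\big[\Tr(\rho_i^{1/k}e^{-\theta B_i})^k\big]^{1/k}=1-\theta\Tr\rho_iB_i+O(\theta^2).
\end{equation*}
Hence $-\theta r-\log\Lambda(e^{-\theta C})\ge\theta\big(\sum_i\Tr\rho_iB_i-r\big)-O(\theta^2)$, which is positive for small $\theta>0$.
\end{proof}

\section{Transport problem for commuting density matrices}

For probability vectors $p,q$ put $E_\gamma(p,q)=\sum_i(p_i-\gamma q_i)_+$. We use Blackwell's theorem for dichotomies \cite{Bl53}. It states that a stochastic matrix mapping $(P,P')$ to $(p,q)$ exists if and only if $E_\gamma(P,P')\ge E_\gamma(p,q)$ and $E_\gamma(P',P)\ge E_\gamma(q,p)$ for all $\gamma\ge1$. The symmetrization below is the one used for trade-off functions in differential privacy \cite{DRS22}.

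\begin{proof}[Proof of Proposition 2]
Let $\rho=\diag p$ and $\sigma=\diag q$. We first recall the reduction of \cite{CEFZ23,Mi26}. The diagonal entries $\pi_{ij}=\langle ij|\omega|ij\rangle$ of a quantum coupling form a classical coupling of $p$ and $q$, and $|\langle ij|\omega|ji\rangle|\le\sqrt{\pi_{ij}\pi_{ji}}$. For any classical coupling $\pi$, these bounds are all attained by the quantum coupling
\begin{equation*}
\sum_i\pi_{ii}|ii\rangle\langle ii|+\sum_{i<j}|v_{ij}\rangle\langle v_{ij}|,\qquad
|v_{ij}\rangle=\sqrt{\pi_{ij}}\,|ij\rangle+\sqrt{\pi_{ji}}\,|ji\rangle .
\end{equation*}
For $x\ge y\ge0$ one has $\int_1^\infty(x-\gamma y)_+\gamma^{-3/2}d\gamma=2(\sqrt x-\sqrt y)^2$. Therefore
\begin{equation*}
T(\rho,\sigma)=\min_\pi\frac12\sum_{i<j}\big(\sqrt{\pi_{ij}}-\sqrt{\pi_{ji}}\big)^2
=\min_\pi\frac14\int_1^\infty E_\gamma(\pi,\pi^{\top})\,\frac{d\gamma}{\gamma^{3/2}}.
\end{equation*}
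Put $\delta(\gamma)=\max\{E_\gamma(p,q),E_\gamma(q,p)\}$. Passing to either marginal shows that $E_\gamma(\pi,\pi^\top)\ge\delta(\gamma)$. It remains to find a single $\pi$ that gives equality for all $\gamma\ge1$.

On $[1,\infty)$ the function $\delta$ is nonnegative, convex, piecewise linear and eventually constant. It is therefore a finite sum $\delta(\gamma)=\sum_{m\ge1}(x_m-\gamma y_m)_+$ with $x_m>y_m\ge0$. Let $I=\{i:p_i>q_i\}$ and $J=\{i:q_i>p_i\}$. The two functions defining $\delta$ agree at $\gamma=1$. Comparing values and right derivatives there gives
\begin{equation*}
\sum_m(x_m-y_m)=p(I)-q(I),\qquad \sum_my_m=\min\{q(I),p(J)\}.
\end{equation*}
Thus $\sum_m(x_m+y_m)\le p(I)+p(J)\le1$.

Define a distribution $P$ on the integers by $P(m)=x_m$ and $P(-m)=y_m$, with the remaining mass at $0$. Put $P'(m)=P(-m)$. Then $E_\gamma(P,P')=E_\gamma(P',P)=\delta(\gamma)$ for $\gamma\ge1$. By Blackwell's theorem there is a stochastic matrix $R$ with $RP=p$ and $RP'=q$. Set
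\begin{equation*}
\pi_{ij}=\sum_{m\in\mathbb Z}P(m)\,R(i|m)\,R(j|-m).
\end{equation*}
This is a coupling of $p$ and $q$. The stochastic matrix $R(i|m)R(j|-m)$ maps $(P,P')$ to $(\pi,\pi^\top)$. Hence $E_\gamma(\pi,\pi^\top)\le\delta(\gamma)$ for all $\gamma\ge1$.
\end{proof}

\end{document}
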